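\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\em Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{{\rm Reg}}

\title{An Exponential Quantum Communication Advantage\\ for Regression on Identically Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several machines hold independent samples from the same Gaussian linear model in $d$ variables, with unknown covariance, and want to estimate one regression coefficient within $1/4$. We solve this problem by a quantum Kaczmarz iteration whose state is passed once along the machines, without qRAM. For a suitable bound $\Theta(\log^2d)$ on the condition number and $\Theta(d/\log^7d)$ samples per machine, it communicates ${\rm polylog}(d)$ qubits in total. We prove that every classical protocol then needs $d/{\rm polylog}(d)$ bits, however many rounds and machines it uses. This is optimal up to logarithmic factors. We also show that, for fixed $\delta\in(0,1)$, a suitable condition number $O(\delta^{-2})$ and large $d$, a classical algorithm that makes $p$ passes over $m\geq d$ samples with $S$ bits of memory needs $pmS\geq d^{2-\delta}$. In that case the quantum iteration uses one pass, $O(d)$ samples and $O(\log d)$ qubits.
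\end{abstract}

\section{Introduction}

Row-action methods solve a linear system by visiting its equations one at a time. The best known is the Kaczmarz method \cite{Kaczmarz,SV}. Given an equation $a_t^Tx=b_t$ in $d$ unknowns, its relaxed form reads
\begin{equation}\label{kacz}
x_{t+1}=x_t-\eta_t(a_t^Tx_t-b_t)\,a_t ,
\end{equation}
and $\eta_t=\|a_t\|^{-2}$ gives the original projection. Only the iterate is carried from one step to the next. So if the equations are spread over several machines, it suffices to pass a vector of $d$ numbers from each machine to its successor.

Shao and Xiang \cite{SX} showed how to carry out (\ref{kacz}) on the amplitudes of a quantum state. With a qRAM for the rows, $T$ steps take time $O(T\log d)$. It later emerged that a classical computer with comparable sampling access can also run the method in time that does not depend directly on the dimension \cite{SM}. At fixed condition number and accuracy, the worst-case gap in queries between the two access models is now known to be essentially quartic \cite{CHKO}. One exponential saving remains possible: the iterate that travels between the rows occupies only $\log d$ qubits. We ask whether this gives a provable advantage on ordinary statistical data, over all classical methods.

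Two lines of work come close to this question. The first is communication complexity. Quantum messages can be exponentially shorter than interactive classical protocols \cite{Raz,KR}, and such separations are known for sampling from the solution of a regression \cite{MS} and for distributed inference \cite{GMSM}. In these results the parties receive different pieces of a worst-case input, for example a matrix and a vector. In statistics all machines usually sample from one population, so each of them sees every part of the model. The standard lower bounds for regression in this setting \cite{ZDJW,BGMNW} concern the estimation of the whole parameter vector.

The second line is streaming. Zhao et al.\ \cite{Zhao} proved exponential savings in memory for linear systems and learning, in a model that allows correlations between successive samples. Bouland, Ding and Jain \cite{BDJ} obtained such a saving for a coding problem in one pass over a randomly ordered stream. They observe that their problem needs no communication at all when its input is divided at random between two parties. Thus a bound on memory, even for random data, need not reflect any bound on communication.

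In this paper we prove an exponential separation for independent, identically distributed data, against classical protocols with unlimited interaction. The problem is the following.

\medskip\noindent
{\bf Problem $\Reg(d,\kappa,\epsilon)$.} The equations are independent copies of a centered Gaussian vector $(a,b)\in\R^d\times\R$. Its law is unknown, except that $\Sigma=\E\,aa^T$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$ and that $\E\,b^2\leq1$. Let $x_*=\Sigma^{-1}\E[ba]$ be the least squares solution. Output its first coordinate $x_{*,1}$ within $\epsilon$, with probability at least $2/3$.

\medskip
Section 2 gives a quantum Kaczmarz algorithm that solves the problem with $O(d(\kappa/\epsilon)^5)$ equations and a state of $O(\log(d\kappa/\epsilon))$ qubits. Section 3 contains the main result. For $\epsilon<1/2$ and $\kappa$ of order $k^2$, if no machine holds more than $d^{1-18/k}/{\rm poly}(k)$ equations, then classical protocols need $d^{1-18/k}/({\rm poly}(k)\log d)$ bits. Taking $k$ of order $\log d$ gives a separation of ${\rm polylog}(d)$ qubits against $d/{\rm polylog}(d)$ bits. The same theorem gives a nearly quadratic tradeoff between passes, samples and memory.

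We use the following conventions.
\begin{enumerate}
\item[i.] A {\em classical protocol} is run by finitely many machines with shared random bits and unlimited computing power. They write bits on a common board. The board and the random bits determine who writes next and, at the end, the output. The {\em cost} is the largest total number of bits written.
\item[ii.] $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $C$ is an absolute constant that may change from line to line. We assume $d\geq2$, $\kappa\geq1$ and $0<\epsilon<1/2$.
\end{enumerate}

\section{The quantum Kaczmarz algorithm}

The register has $d+3$ basis states $|0\rangle,\ldots,|d\rangle,|{\rm bus}\rangle,|{\rm ref}\rangle$. For a parameter $\mu\geq1$, write an equation in the homogeneous form $\tilde a=(-b/\mu,a)$, with coordinates numbered $0,\ldots,d$. Let $Q_j(\phi)$ be the rotation that acts on the amplitudes $y_j$ of $|j\rangle$ and $\beta$ of $|{\rm bus}\rangle$ by
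\[
(y_j,\beta)\mapsto(y_j\cos\phi+\beta\sin\phi,\ -y_j\sin\phi+\beta\cos\phi).
\]
For a step size $h$, a {\em forward sweep} applies $Q_j(h\tilde a_j)$ for $j=0,\ldots,d$. A {\em backward sweep} applies these rotations in the opposite order.

The idea is as follows. During a sweep the bus collects the inner product of the row with the iterate and feeds it back into the later coordinates. This produces one triangular half of the update (\ref{kacz}). A backward sweep with the next equation supplies the other half on average. As in \cite{SX}, the update is a block of a unitary and no inner product is estimated. The replacement of qRAM by small rotations that depend on the samples is in the spirit of \cite{Zhao}.

\begin{algorithm}[H]
\caption{\bf The quantum Kaczmarz method without qRAM}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\tau=\kappa\ln(8\sqrt\kappa/\epsilon)$, $\mu^2=16\sqrt\kappa\,\tau/\epsilon$, $T=\lceil C_0d\mu\tau^2/\epsilon\rceil$ and $h^2=\tau/T$, where $C_0$ is a large absolute constant.
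\STATE Prepare $(|{\rm ref}\rangle+|0\rangle)/\sqrt2$.
\STATE Take $2T$ new equations and sweep once with each, alternately forward and backward. After each sweep, measure whether the state is $|{\rm bus}\rangle$.
\STATE If the bus was ever found, set $Z=0$. Otherwise let $Z\in\{0,\pm1\}$ be the result of measuring the observable $|{\rm ref}\rangle\langle1|+|1\rangle\langle{\rm ref}|$.
\STATE Perform steps 2--4 a total of $\lceil16\mu^2/\epsilon^2\rceil$ times, and output the average of $\mu Z$.
\end{algorithmic}
\end{algorithm}

Put $\phi_j=h\tilde a_j$, $c_j=\cos\phi_j$ and $s_j=\sin\phi_j$. On the branch where the bus is found empty, a forward sweep multiplies $(y_0,\ldots,y_d)^T$ by the lower triangular contraction $M$ with
\[
M_{jj}=c_j,\qquad M_{ij}=-s_is_j\prod_{j<l<i}c_l\quad(i>j).
\]
A backward sweep multiplies it by $M^T$. Let $\tilde\Sigma=\E\,\tilde a\tilde a^T\preceq2I$, and let $\Lambda$ be the lower triangular matrix with $\Lambda+\Lambda^T=\tilde\Sigma$. The parameters satisfy $h^2d\leq1$.

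\begin{lemma}\label{sweep}
$\|\E M-(I-h^2\Lambda)\|\leq Cdh^4$.
\end{lemma}
\begin{proof}
Fix unit vectors $u,v$, and put $P_l=\sum_{j\leq l}\phi_jv_j$ and $P'_l=\sum_{i>l}\phi_iu_i$. The variables $\phi_l,P_l,P_l'$ are centered Gaussians of variance at most $2h^2$. On input $v$ the bus amplitudes obey $\beta_{-1}=0$ and $\beta_l=c_l\beta_{l-1}-s_lv_l$. Hence
\[
\beta_l+P_l=c_l(\beta_{l-1}+P_{l-1})+(1-c_l)P_{l-1}+(\phi_l-s_l)v_l .
\]
The last two terms are $O(h^3)$ in $L^2$, so $\|\beta_l\|_{L^2}\leq Ch+Cdh^3\leq Ch$.

Now $u^TMv=\sum_iu_i(c_iv_i+s_i\beta_{i-1})$. Replacing $c_i$ by $1-\phi_i^2/2$ and $s_i$ by $\phi_i$ in this sum changes it by $O(dh^4)$ in $L^1$. Summation by parts gives
\[
\sum_iu_i\phi_i\beta_{i-1}=\sum_l(\beta_l-\beta_{l-1})P'_l
=-\sum_l\phi_lv_lP_l'+\sum_l\big((\phi_l-s_l)v_l-(1-c_l)\beta_{l-1}\big)P'_l .
\]
The last sum is also $O(dh^4)$ in $L^1$. The expectation of the remaining terms of $u^TMv$ is $u^T(I-h^2\Lambda)v$.
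\end{proof}

\begin{theorem}\label{upper}
Algorithm \ref{alg} solves $\Reg(d,\kappa,\epsilon)$ with $m_0=O(d(\kappa/\epsilon)^5)$ equations and $O(\log(d\kappa/\epsilon))$ qubits, including its classical memory. It uses each entry of each equation once, for one two-level rotation. In particular, $\lceil m_0/B\rceil$ machines with $B$ equations each solve the problem by sending one message of $O(\log(d\kappa/\epsilon))$ qubits from each machine to the next.
\end{theorem}
\begin{proof}
Let $K=\E M$. Since $\|\Lambda\|\leq\|\tilde\Sigma\|_F\leq2\sqrt{d+1}$, Lemma \ref{sweep} gives $\|K^TK-(I-h^2\tilde\Sigma)\|\leq Cdh^4$. Both $K^TK$ and $I-h^2\tilde\Sigma$ are contractions. After step 3 the surviving, unnormalized state is $(|{\rm ref}\rangle+\sum_jy_j|j\rangle)/\sqrt2$, so $\E Z=\E y_1$. By independence $\E y=(K^TK)^{T}e_0$, where the outer $T$ is a power and $e_0=(1,0,\ldots,0)^T$. Write $(I-h^2\tilde\Sigma)^te_0=(r_t,x_t/\mu)$. Then
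\[
|\mu\E Z-x_{T,1}|\leq C\mu Tdh^4=C\mu d\tau^2/T\leq\epsilon/4 .
\]

We have $r_0=1$, $x_0=0$, $|r_t|\leq1$ and
\[
x_{t+1}=x_t-h^2\Sigma(x_t-r_tx_*),\qquad
r_{t+1}=r_t-\frac{h^2}{\mu^2}\big(r_t\E b^2-x_*^T\Sigma x_t\big).
\]
Along an eigenvector of $\Sigma$ with eigenvalue $\omega$, the component of $x_t$ is that of $x_*$ multiplied by $\sum_{i<t}h^2\omega(1-h^2\omega)^{t-1-i}r_i$. The weights of the $r_i$ are nonnegative and sum to $1-(1-h^2\omega)^t$. Therefore $|x_*^T\Sigma x_t|\leq x_*^T\Sigma x_*\leq\E b^2\leq1$, and so $|1-r_t|\leq2\tau/\mu^2$ for $t\leq T$. Since $\|x_*\|\leq\sqrt\kappa$, the same formula gives
\[
\|x_T-x_*\|\leq\sqrt\kappa\,\big(e^{-\tau/\kappa}+2\tau/\mu^2\big)=\epsilon/4 .
\]
By Chebyshev's inequality the output is within $\epsilon$ of $x_{*,1}$ with probability at least $3/4$.

The number of equations is $O(d\mu^3\tau^2/\epsilon^3)=O(d(\kappa/\epsilon)^5)$. Rounding all angles to $O(\log(dm_0))$ bits keeps the success probability above $2/3$. Apart from the register, the algorithm stores a flag, a few counters and the running sum of $Z$. A machine passes these on when its equations are used up.
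\end{proof}

A classical computer can store $y$ explicitly and use $y_1$ in place of $Z$. This gives a classical Kaczmarz protocol of cost
\begin{equation}\label{classical-upper}
O\big(\lceil m_0/B\rceil\,d\log(d\kappa/\epsilon)\big).
\end{equation}

\section{The classical lower bound}

We first describe the idea. The first variable will be connected to the label by a chain of $k$ hidden directions, and the sign of its coefficient will depend on the whole chain. A short transcript can reveal much about the directions near the two ends. We show that this information decays geometrically along the chain. The middle directions can therefore be redrawn independently for each machine without visibly changing the transcript. After that change, even the complete data say almost nothing about the sign.

The Fisher information of a transcript was used for distributed estimation by Barnes, Han and \"Ozg\"ur \cite{BHO}. Long chains and Gaussian interpolation also appear in the lower bound for $k$-fold Forrelation \cite{BS}. The main new step is the decay estimate in Lemma \ref{decay}.

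\subsection*{The hard distribution}

Let $k=3\ell$ and $n=\lfloor(d-1)/k\rfloor$. Fix $0<\theta\leq4k$, $\alpha>0$ and a sign $\sigma$. Draw independent directions $w_1,\ldots,w_k\sim N(0,I_n/n)$, once for all equations. Each equation is made from new independent variables $z_0,\ldots,z_k\sim N(0,1)$ and $g_j,g_j'\sim N(0,I_n)$:
\begin{equation}\label{model}
a=\Big(\alpha z_0,\ \big(\theta(z_j-z_{j-1})w_j+g_j+g_j'\big)_{j=1}^k\Big),\qquad b=\sigma\alpha z_k .
\end{equation}
Any remaining coordinates of $a$ are independent $N(0,2)$ variables. Given the directions, the equations are independent copies of one Gaussian vector.

\begin{lemma}\label{promise}
Suppose that $1/2\leq\|w_j\|^2\leq2$ for all $j$. After multiplication by a known scalar, $(a,b)$ satisfies the assumptions of $\Reg(d,\kappa,\epsilon)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\alpha=\theta=4k$ and $\kappa\geq100k^2$. In this case $\sigma x_{*,1}\geq1/2$.
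\item[(b)] $\alpha=\sqrt2$, $\theta<1/6$ and $\kappa\geq(1+6\theta)/(1-6\theta)$. In this case $\sigma x_{*,1}\geq(\theta^2/12)^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $(t,y)$, where $t$ is the first coordinate, the variance of its inner product with $a$ is $2\|y\|^2+\|f\|^2$. Here
\[
f=\alpha te_0+\theta\sum_j\langle y_j,w_j\rangle(e_j-e_{j-1})\in\R^{k+1},\qquad \|f-\alpha te_0\|\leq\sqrt8\,\theta\|y\| .
\]
The coordinates of $f$ sum to $\alpha t$, so $\|f\|^2\geq\alpha^2t^2/(k+1)$. The variance thus lies in $[2,2+144k^2]$ in case (a), and in $[2-12\theta,2+12\theta]$ in case (b). Divide $(a,b)$ by the square root of the upper endpoint. This does not change $x_*$.

Conditioning (\ref{model}) on $a=(\alpha,0,\ldots,0)$ shows that $\sigma x_{*,1}=\bar z_k$, where $\bar z$ minimizes
\[
\sum_{j=1}^kz_j^2+\sum_{j=1}^k\omega_j(z_j-z_{j-1})^2\quad\text{subject to }z_0=1,
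\qquad \omega_j=\tfrac12\theta^2\|w_j\|^2\in[\theta^2/4,\theta^2].
\]
The constant vector has value $k$, so $|\bar z_k-1|^2\leq4k^2/\theta^2$ by Cauchy--Schwarz. This proves (a). Taking absolute values does not increase the objective, so $\bar z\geq0$. With $\omega_{k+1}=0$, stationarity gives $(1+\omega_j+\omega_{j+1})\bar z_j\geq\omega_j\bar z_{j-1}$. This proves (b).
\end{proof}

Let $c_0$ be a sufficiently small absolute constant. The constants $C$ below do not depend on it. Until Theorem \ref{lower}, we fix a deterministic protocol of cost at most $L\geq1$ in which each machine has $B$ equations, and assume
\begin{equation}\label{param}
\lambda=c_0k^{-3}n^{-3/\ell},\qquad n\geq2,\qquad B\leq\lambda^2n,\qquad 100L\ln n\leq\lambda^2n .
\end{equation}
In particular $n\geq k^6/c_0^2$ and $\theta^2B\leq n$. We ignore the padding coordinates and the known scale factors.

We may assume that there are $R\leq L\leq n$ machines. Indeed, let the $i$-th machine play the part of the $i$-th distinct machine to write. Given the directions, the inputs are independent and identically distributed, so the law of the transcript $\Pi$ is unchanged.

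We next embed (\ref{model}) in a family with a parameter $\rho\in[0,1]$. Let $J=\{\ell+1,\ldots,2\ell\}$. Put $\rho_j=\rho$ for $j\in J$ and $\rho_j=1$ otherwise. Machine $r$ uses the directions
\[
w_j^r=\sqrt{\rho_j}\,w_j+\sqrt{1-\rho_j}\,\tilde w_j^r ,
\]
where the $\tilde w^r_j$ are independent $N(0,I_n/n)$ vectors. The true model is $\rho=1$. Write $w^r=(w^r_j)_j$ and $W=(w^r)_r$.

Stacking the equations of machine $r$ gives standard Gaussian vectors $z_j^r\in\R^B$ and matrices $G^r_j,G'^r_j\in\R^{B\times n}$. Define
\[
\zeta_j^r=\theta(z_j^r-z_{j-1}^r),\qquad Y_j^r=\zeta_j^r(w_j^r)^T+G_j^r,\qquad
\Delta_j^r=\tfrac1nY_j^r(Y_j^r)^T-I_B ,
\]
and $Y^r=(z_0^r,Y_1^r,\ldots,Y_k^r,\sigma z_k^r)$. The input $X^r$ of the machine is obtained from $Y^r$ by adding $G'^r_j$ to each $Y^r_j$. Call $Y^r$ {\em regular} if $\|\Delta^r_j\|\leq6\lambda$ for all $j$. Call machine $r$ {\em typical} if in addition $\|\zeta_j^r\|^2\leq\lambda n$ and $|\|w^r_j\|^2-1|\leq\lambda$ for all $j$.

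\begin{lemma}\label{typical}
We have $\Pr(\|\zeta_j^r\|^2>\lambda n)\leq\exp(-k\lambda^2n/(200c_0))$. Each machine is typical with probability at least $1-n^{-10}$.
\end{lemma}
\begin{proof}
We omit the indices. Since $\|\zeta\|^2/(2\theta^2)$ is a $\chi^2_B$ variable, the first probability is at most $2^{B/2}e^{-\lambda n/(8\theta^2)}$. The first claim follows from $B\leq\lambda^2n$ and $1/(8\theta^2)\geq k\lambda/(128c_0)$.

The condition on $w$ fails with probability at most $2e^{-\lambda^2n/8}$. Given $\zeta$, the matrix $Y$ is distributed as $(I+\zeta\zeta^T/n)^{1/2}$ times a standard Gaussian $B\times n$ matrix. The singular values of the latter lie within $\sqrt B+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ \cite{DS}. Take $t=\lambda\sqrt n$. If also $\|\zeta\|^2\leq\lambda n$, the spectrum of $YY^T/n$ lies in $[(1-2\lambda)^2,(1+\lambda)(1+2\lambda)^2]$, so $\|\Delta\|\leq6\lambda$. By (\ref{param}), the total failure probability is at most $5kn^{-12}$.
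\end{proof}

\subsection*{The information in a transcript}

For a possible transcript $\pi$, let $f_r^\pi(X^r)\in\{0,1\}$ indicate that the bits of machine $r$ in $\pi$ agree with its input. Put
\[
q_r^\pi(Y^r)=\E[f_r^\pi(X^r)\mid Y^r],\qquad p_r^\pi(w^r)=\E[f_r^\pi(X^r)\mid w^r].
\]
Then $\Pr(\Pi=\pi\mid W)=\prod_rp_r^\pi(w^r)$. As a Gaussian convolution, $q_r^\pi$ has bounded derivatives of every order in the $Y_j^r$. Hence so has $p_r^\pi$ in $w^r$. Given $w^r$, the input is a nondegenerate Gaussian vector, so $p_r^\pi$ is everywhere positive or identically zero. We discard the transcripts for which some $p_r^\pi$ vanishes. Define
\[
v_j^r=\nabla_{w_j^r}\ln p_r^\Pi(w^r),\qquad F_j=\sum_r\E\|v_j^r\|^2 .
\]
The identity $\sum_\pi\prod_rp^\pi_r(w^r)=1$ holds for all $W$. Differentiating it in $w_j^r$ and $w_j^{r'}$ gives $\E\langle v_j^r,v_j^{r'}\rangle=0$ for $r\neq r'$. Thus
\begin{equation}\label{orth}
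\E\Big\|\sum_rv_j^r\Big\|^2=F_j .
\end{equation}

\begin{lemma}\label{decay}
For both signs $\sigma$ and every $\rho\in[0,1]$, we have $\sum_{j\in J}F_j\leq Cc_0^2\,n$.
\end{lemma}
\begin{proof}
Let $L_r=L_r(\Pi)$ be the number of bits written by machine $r$. A {\em test} is a family of matrices $A^r=A^r(\Pi,Y^r)$ such that $\|A^r\|_F^2\leq L_r/L$, and $A^r=0$ unless $Y^r$ is regular. For a family $\xi=(\xi^r)_r$ of random vectors of a common dimension, define
\[
\N(\xi)=\sup_{\rm tests}\Big(\E\sum_r\|A^r\xi^r\|^2\Big)^{1/2}.
\]
This seminorm measures how well $\xi^r$ can be located by someone who sees $\Pi$ and $Y^r$. Three properties follow from the definition.
\begin{itemize}
\item $\N(\xi)^2\leq\E\max_r\|\xi^r\|^2$.
\item Multiplying the $\xi^r$ by arbitrary random scalars of modulus at most $t$ multiplies $\N$ by at most $t$.
\item The same holds for matrices that are functions of $Y^r$ and have norm at most $t$ when $Y^r$ is regular.
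\end{itemize}
We bound $F_j$ in terms of $\N(\zeta_j)$, and then derive a recursion for $\N(z_j)$.

\smallskip\noindent{\em Step 1: the Fisher information.}
Let $\Gamma^r_j=\E[G'^r_j\mid\Pi,Y^r]$. Given $\Pi=\pi$ and $Y^r$, the noise $G'^r$ is standard Gaussian conditioned on the event $f_r^\pi=1$, which has probability $q=q_r^\pi(Y^r)$. So $\Gamma_j^r=\nabla_{Y^r_j}\ln q$. Jensen's inequality for $\exp\langle\Gamma_j^r,G'^r_j\rangle$ gives $e^{\|\Gamma_j^r\|_F^2}\leq e^{\|\Gamma_j^r\|_F^2/2}/q$, that is,
\[
\|\Gamma^r_j\|_F^2\leq2\ln(1/q).
\]
Differentiating $p_r^\pi=\E[q_r^\pi(Y^r)\mid w^r]$ through $Y_j^r=\zeta_j^r(w_j^r)^T+G_j^r$ gives
\[
v_j^r=\E\big[(\Gamma_j^r)^T\zeta_j^r\mid\Pi,W\big],\qquad\text{so}\qquad
F_j\leq\E\sum_r\|(\Gamma_j^r)^T\zeta_j^r\|^2 .
\]
This is why the noise was split into two parts: $\Gamma_j^r$ depends only on $\Pi$ and $Y^r$.

Fix $Y^r$ and the inputs of the other machines. The transcripts compatible with those inputs satisfy Kraft's inequality $\sum_\pi2^{-L_r(\pi)}\leq1$, and each occurs with probability $q_r^\pi(Y^r)$. Hence $q\geq n^{-10}2^{-L_r}$ except with probability $n^{-10}$. In that case $\|\Gamma^r_j\|_F^2\leq22L_r\ln n$, since $q=1$ when $L_r=0$.

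Let $\mathcal E_r$ be the event that this bound on $q$ holds and $Y^r$ is regular. The matrices $1_{\mathcal E_r}(\Gamma_j^r)^T/\sqrt{22L\ln n}$ form a test. The moments of $\|\Gamma_j^r\|_F$ are at most those of $\|G'^r_j\|_F$. So by H\"older's inequality, the complements of the events $\mathcal E_r$ contribute at most $CR\,n^{-5}\cdot nB\cdot\theta^2B\leq C$ to our bound on $F_j$. Together with (\ref{param}), this gives
\begin{equation}\label{step1}
F_j/n\leq\lambda^2\big(\N(\zeta_j)^2+C\big).
\end{equation}

\noindent{\em Step 2: the directions.}
In Steps 2 and 3, unmarked variables belong to machine $r$. Put $\nu_j=n+\|\zeta_j\|^2$ and $\gamma_j=(nw_j-G_j^T\zeta_j)/\sqrt{\nu_j}$. Then
\begin{equation}\label{wsplit}
w_j=Y_j^T\zeta_j/\nu_j+\gamma_j/\sqrt{\nu_j}.
\end{equation}
Let $\mathcal F$ be generated by $Y^r$, all the $z_i^r$, the directions of all machines with index $i\neq j$, and the differences $w_j^{r'}-\rho_jw_j^r$ for $r'\neq r$. These differences are independent of $w_j^r$. Given the $z^r_i$, the vector $\gamma_j$ is standard Gaussian and jointly Gaussian with $Y_j$. The two are uncorrelated, because the contributions of $nw_j$ and $G_j^T\zeta_j$ cancel. So $\gamma_j$ is standard Gaussian and independent of $\mathcal F$.

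We have
\[
\Pr(\Pi=\pi\mid\mathcal F,\gamma_j)=q_r^\pi(Y^r)\prod_{r'\neq r}p_{r'}^\pi(w^{r'}).
\]
By (\ref{wsplit}), the gradient in $\gamma_j$ of its logarithm, at $\pi=\Pi$, is $s^r=\rho_j\nu_j^{-1/2}\sum_{r'\neq r}v_j^{r'}$. For each fixed $\pi$, a test matrix $A^r(\pi,Y^r)$ is $\mathcal F$-measurable. Gaussian integration by parts, followed by a sum over $\pi$, therefore yields
\[
\E\|A^r\gamma_j^r\|^2=\E\|A^r\|_F^2+\E\langle A^r\gamma_j^r,A^rs^r\rangle .
\]
By (\ref{orth}), $\E\max_r\|s^r\|^2\leq4F_j/n$. Summing over $r$ and using Cauchy--Schwarz, we obtain $\N(\gamma_j)^2\leq1+2\N(\gamma_j)\sqrt{F_j/n}$. Then (\ref{step1}) gives
\[
\N(\gamma_j)\leq1+2\sqrt{F_j/n}\leq C+2\lambda\N(\zeta_j).
\]

Substituting (\ref{wsplit}) into $G_jw_j=Y_jw_j-\|w_j\|^2\zeta_j$, we find
\[
G_jw_j=\frac{Y_j\gamma_j}{\sqrt{\nu_j}}+\frac n{\nu_j}\Delta_j\zeta_j+\Big(\frac n{\nu_j}-\|w_j\|^2\Big)\zeta_j .
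\]
The first two terms have seminorms at most $2\N(\gamma_j)$ and $6\lambda\N(\zeta_j)$. The scalar in the third has modulus at most $2\lambda$ for a typical machine. By Lemma \ref{typical} and Cauchy--Schwarz, atypical machines contribute at most $CRn^{-5}\theta^2B\leq C$ to its squared seminorm. Thus
\begin{equation}\label{step2}
\N(G_jw_j)\leq C+C\lambda\N(\zeta_j).
\end{equation}

\noindent{\em Step 3: the recursion.}
For $1\leq j\leq k-1$, define $\xi_j$ by
\begin{equation}\label{zsplit}
z_j=\xi_j+\theta G_jw_j-\theta G_{j+1}w_{j+1}.
\end{equation}
Given $W$, the pair $(\xi_j,Y^r)$ is jointly Gaussian. An entry of $\xi_j$ has covariance $\theta w_j-\theta w_j=0$ with the corresponding row of $Y_j$, and covariance $-\theta w_{j+1}+\theta w_{j+1}=0$ with that of $Y_{j+1}$. It is independent of the other parts of $Y^r$. So, given $W$, the vector $\xi_j$ is independent of $Y^r$, of $G'^r$ and of the other machines, and hence of $(\Pi,Y^r)$.

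Its conditional covariance is $(1+\theta^2\|w_j\|^2+\theta^2\|w_{j+1}\|^2)I_B$. Lemma \ref{typical} gives $\E\max_r\|w^r_j\|^2\leq C$, so $\N(\xi_j)\leq Ck$. By (\ref{step2}) and (\ref{zsplit}),
\[
\N(z_j)\leq Ck+C\lambda k^2\max\{\N(z_{j-1}),\N(z_j),\N(z_{j+1})\},\qquad1\leq j\leq k-1 .
\]
For small $c_0$ the factor $C\lambda k^2$ is at most $n^{-3/\ell}/2$. For every $0\leq j\leq k$ we also have $\N(z_j)\leq\sqrt{RB}\leq n$. Applying the recursion $\ell$ times gives $\N(z_j)\leq2Ck+n^{-2}$ for $\ell\leq j\leq2\ell$. Hence $\N(\zeta_j)\leq Ck^2$ for $j\in J$, and (\ref{step1}) gives $\sum_{j\in J}F_j/n\leq Ck^5\lambda^2\leq Cc_0^2$.
\end{proof}

\begin{lemma}\label{interp}
For each $\sigma$, the laws of $\Pi$ at $\rho=0$ and $\rho=1$ are within $Cc_0^2$ in total variation.
\end{lemma}
\begin{proof}
The only covariances of $W$ that depend on $\rho$ are those between equal coordinates of $w_j^r$ and $w_j^{r'}$, with $j\in J$ and $r\neq r'$. They equal $\rho/n$. For $0<\rho<1$, the Gaussian interpolation formula applied to $\prod_rp_r^\pi(w^r)$ gives
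\[
\frac{\rm d}{{\rm d}\rho}\Pr(\Pi=\pi)=\frac1{2n}\sum_{j\in J}\E\Big[1_{\Pi=\pi}\sum_{r\neq r'}\langle v_j^r,v_j^{r'}\rangle\Big].
\]
The inner sum is $\|\sum_rv_j^r\|^2-\sum_r\|v_j^r\|^2$. By (\ref{orth}), the absolute values of these derivatives sum over $\pi$ to at most $\sum_{j\in J}F_j/n$. Now integrate and apply Lemma \ref{decay}.
\end{proof}

\subsection*{Independent middle directions}

It remains to treat $\rho=0$. We use a decay of correlations for weakly coupled chains, of a kind familiar from statistical mechanics.

\begin{lemma}\label{chain}
Let $V_1,\ldots,V_\ell:\R^B\to\R$ be smooth, even and compactly supported, with $\|\nabla^2V_j\|\leq\eta\leq1/6$. Put
\[
H(u,u')=\ln\E\exp\sum_{j=1}^\ell V_j(z_j-z_{j-1}),
\]
where $z_0=u$, $z_\ell=u'$ and the other $z_j$ are independent standard Gaussian vectors. Then
\[
|H(u,u')-H(u,-u')|\leq(2\eta)^\ell\|u\|\|u'\| .
\]
\end{lemma}
\begin{proof}
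Let $H_1(u,y)=V_1(y-u)$ and $H_{j+1}(u,y)=\ln\E_z\exp(H_j(u,z)+V_{j+1}(y-z))$, so that $H=H_\ell$. We claim that
\[
\|\partial_y^2H_j\|\leq2\eta,\qquad\|\partial_u\partial_yH_j\|\leq\eta(2\eta)^{j-1}.
\]
This is clear for $j=1$. Assume it for $j$, and consider the tilted law of $z$ in the definition of $H_{j+1}$. Its potential has Hessian at least $(1-3\eta)I\succeq I/2$. By the Brascamp--Lieb inequality \cite{BL}, it satisfies ${\rm Var}f\leq2\E\|\nabla f\|^2$. Under this law,
\[
\partial_y^2H_{j+1}=\E\nabla^2V_{j+1}+{\rm Cov}(\nabla V_{j+1},\nabla V_{j+1}),\qquad
\partial_u\partial_yH_{j+1}={\rm Cov}(\partial_uH_j,\nabla V_{j+1}).
\]
The norms are at most $\eta+2\eta^2\leq2\eta$ and $2\eta\cdot\eta(2\eta)^{j-1}$, which proves the claim. Evenness gives $H(0,u')=H(0,-u')$. The lemma follows by integrating the mixed derivative.
\end{proof}

\begin{lemma}\label{blind}
At $\rho=0$, the laws of $(X^1,\ldots,X^R)$ for $\sigma=1$ and $\sigma=-1$ are within $2/n$ in total variation.
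\end{lemma}
\begin{proof}
The triples $(z^r_\ell,(Y^r_j)_{j\in J},z^r_{2\ell})$ are now independent for different $r$. The inputs are generated from them and from further independent variables. Changing the signs of $z_j^r$ and $w_j$ for all $j>2\ell$ shows that replacing $\sigma$ by $-\sigma$ has the same effect as negating the last entry of every triple. So it suffices to show that one triple $(u,Y,u')$ is within $2n^{-2}$ of $(u,Y,-u')$ in total variation.

Given $\zeta_j=\zeta$, the columns of $Y_j$ are independent $N(0,I+\zeta\zeta^T/n)$ vectors. With $t=\|\zeta\|^2/n$, the logarithm of the density of $Y_j$ relative to a standard Gaussian matrix is
\[
U_j(\zeta)=\frac n2\Big(\frac t{1+t}-\ln(1+t)\Big)+\frac{\zeta^T\Delta_j\zeta}{2(1+t)} .
\]
Let $\E_0$ denote expectation over a standard Gaussian triple. Relative to that law, our triple has density $Z^+=\E\exp\sum_{j\in J}U_j(\zeta_j)$. Here $z_\ell=u$, $z_{2\ell}=u'$, and the expectation is over the $z_j$ between them. Let $Z^-$ be the same function with $-u'$ in place of $u'$.

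Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\tilde U_j(\zeta)=\chi(t/\lambda)U_j(\zeta)$, and define $\tilde Z^\pm$ using $\tilde U_j$. The first term of $U_j$ is $nt^2\psi(t)$ for a fixed smooth function $\psi$. In the variable $\xi=\zeta/\sqrt{\lambda n}$,
\[
\tilde U_j=\lambda^2n\,\chi(\|\xi\|^2)\Big(\|\xi\|^4\psi(\lambda\|\xi\|^2)+\frac{\xi^T(\Delta_j/\lambda)\xi}{2(1+\lambda\|\xi\|^2)}\Big).
\]
Let $\mathcal G$ be the event that $\|\Delta_j\|\leq6\lambda$ for all $j\in J$. On $\mathcal G$ this formula gives $|\tilde U_j|\leq C\lambda^2n$ and $\|\nabla_\zeta^2\tilde U_j\|\leq C\lambda$.

The functions $U_j$ and $\tilde U_j$ agree when $\|\zeta\|^2\leq\lambda n$, and $\E_0e^{U_j(\zeta)}=1$ for fixed $\zeta$. So Lemma \ref{typical} gives $\E_0[1_{\mathcal G^c}Z^\pm]\leq n^{-10}$ and, for small $c_0$,
\[
\E_0\big[1_{\mathcal G}|Z^\pm-\tilde Z^\pm|\big]\leq\big(1+e^{Ck\lambda^2n}\big)\,k\,e^{-k\lambda^2n/(200c_0)}\leq n^{-10}.
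\]
On $\mathcal G$, apply Lemma \ref{chain} to the functions $y\mapsto\tilde U_j(\theta y)$. For small $c_0$ we can take $\eta=C\lambda k^2\leq n^{-3/\ell}/6$. It follows that
\[
|\tilde Z^+-\tilde Z^-|\leq(\tilde Z^++\tilde Z^-)\min\{1,n^{-3}\|u\|\|u'\|\}.
\]
Under both densities $Z^\pm$, the vectors $u,u'$ are standard Gaussian. Combining the estimates, we get $\E_0|Z^+-Z^-|\leq2n^{-3}B+6n^{-10}\leq4n^{-2}$. Finally, sum the total variation distances over the $R\leq n$ machines.
\end{proof}

\subsection*{The main theorem}

\begin{theorem}\label{lower}
There is an absolute constant $c\in(0,1)$ with the following property. Let $k$ be a positive multiple of $3$, and put
\[
D=c\,k^{-7}d^{\,1-18/k}.
\]
Assume either (a) $\kappa\geq100k^2$ and $\epsilon<1/2$, or (b) $\kappa>1$ and $\epsilon\leq\epsilon_0$, where $\epsilon_0>0$ depends only on $\kappa$ and $k$. If each machine holds at most $D$ equations, then every classical protocol for $\Reg(d,\kappa,\epsilon)$ has cost greater than $D/\ln d$, whatever the number of machines and rounds.
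\end{theorem}
\begin{proof}
Suppose that the cost is $L\leq D/\ln d$. A protocol that writes nothing cannot distinguish $x_{*,1}=1$ from $x_{*,1}=-1$, so $L\geq1$ and $D\geq\ln d$. Take $c=c_0^2/200$. Then $d\geq4k$, so $d\geq n\geq d/(2k)\geq2$ and $\lambda^2n\geq100D$. Thus (\ref{param}) holds with $B=\lfloor D\rfloor$, after giving extra equations to machines that have fewer.

Run the protocol on (\ref{model}), with the parameters of Lemma \ref{promise}. In case (b), choose $\theta$ small in terms of $\kappa$ and put $\epsilon_0=\frac12(\theta^2/12)^k$. By Chebyshev's inequality the hypothesis of that lemma holds with probability at least $1-8k/n\geq0.99$. So for either $\sigma$, the output has sign $\sigma$ with probability at least $0.66$. The two laws of the output are therefore at total variation distance at least $0.32$.

On the other hand, fix the shared random bits and the padding coordinates, whose law does not depend on $\sigma$. Lemmas \ref{interp} and \ref{blind} show that the two laws of the transcript are within $2Cc_0^2+2/n<0.1$. Averaging over the fixed values gives a contradiction.
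\end{proof}

\begin{corollary}\label{expo}
For large $d$ there are $\kappa=\Theta(\log^2d)$ and $B=\Theta(d/\log^7d)$ such that the following holds for $\Reg(d,\kappa,1/4)$ with $B$ equations per machine. A quantum protocol solves it with $O(\log^{17}d)$ machines, each sending one message of $O(\log d)$ qubits. Every classical protocol, with any number of machines, has cost $\Omega(d/\log^8d)$. The classical Kaczmarz protocol has cost $O(d\log^{18}d)$.
\end{corollary}
\begin{proof}
Take $k=3\lceil\ln d\rceil$, $\kappa=100k^2$ and $B=\lfloor D\rfloor$. Then $d^{18/k}\leq e^6$. Apply Theorems \ref{upper} and \ref{lower} and equation (\ref{classical-upper}).
\end{proof}

In the next statement, a streaming algorithm may inspect the current equation freely. Its memory is what it keeps between equations, and its final memory determines the output.

\begin{corollary}\label{const}
Fix $0<\delta<1$. Take either $\epsilon=1/4$ and a suitable $\kappa=O(\delta^{-2})$, or any fixed $\kappa>1$ and a sufficiently small fixed $\epsilon$. Then the following holds for $\Reg(d,\kappa,\epsilon)$ and all large $d$.
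\begin{enumerate}
\item[(i)] With $\lfloor d^{1-\delta}\rfloor$ equations per machine and sufficiently many machines, $O(d^\delta\log d)$ qubits of communication suffice. Classical protocols need $d^{1-\delta}$ bits.
\item[(ii)] One pass over $O(d)$ equations with $O(\log d)$ qubits of memory suffices. A classical randomized algorithm that makes $p$ passes over $m\geq d$ equations with $S$ bits of memory needs $pmS\geq d^{2-\delta}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorem \ref{upper}. Let $k$ be the least multiple of $3$ greater than $36/\delta$. Theorem \ref{lower} gives (i). For (ii), cut the stream into at most $4m/D$ consecutive blocks of at most $D$ equations, one for each machine. In each pass, every machine writes the memory it reaches at the end of its block. Hence $4pmS/D>D/\ln d$.
\end{proof}

\begin{remark}{\rm
With $O(d)$ equations and ${\rm polylog}(d)$ bits, a classical algorithm thus needs $d^{1-\delta-o(1)}$ passes to match one quantum pass. If the source emits its equations alternately forward and backward, Algorithm \ref{alg} does not even need a buffer for the current equation.
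}\end{remark}

\begin{remark}{\rm
The advantage is in communication and memory, and not in running time, since Algorithm \ref{alg} reads all of its equations. It also relies on the output being a single coefficient. The lower bound uses noise in the label, and we do not claim it for consistent systems. The constants and the powers of $\kappa$, $\epsilon$ and $\log d$ have not been optimized.
}\end{remark}

\section{Conclusions}

The quantum Kaczmarz iteration has an unconditional exponential advantage that needs no qRAM. It appears in the estimation of one coefficient of a Gaussian linear model from independent samples. In the setting of Corollary \ref{expo}, no amount of classical interaction improves on passing the full iterate by more than logarithmic factors, while the quantum iterate fits in $O(\log d)$ qubits.

Two questions remain. Theorem \ref{lower} is nearly tight when the local sample size $B$ is close to $d$. For smaller $B$, the classical Kaczmarz protocol costs about $d^2/B$ bits, and we do not know whether this is optimal. It is also open whether an exponential separation for this problem holds with a bounded number of machines.

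\end{document}
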